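\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
\Large\bf The optimal resolution for estimating the reach\\ of a closed manifold
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The reach of a manifold cannot be estimated at a uniform rate under the sole assumption that it is positive. We determine what a sample can nevertheless say about it. Consider $n$ independent noiseless points, drawn from a density bounded below on a closed $d$-dimensional manifold $M\subset\R^D$ with bounded $C^{1,\alpha}$ charts, $0<\alpha\le1$. The reach of $M$ may be zero. We give an estimator that needs only $d$, is computed by semidefinite programming, and never underestimates the reach. With probability tending to one, uniformly over the model, it exceeds by at most any fixed amount the largest reach of a closed manifold within $L^p$ distance $n^{-a}$ of $M$, provided that
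$$a<\min\Big\{\frac2d+\frac2{3d-1},\ \frac{1+\alpha}d+\frac1p\Big\}.$$
If the constant defining the model is large enough, no estimator or test achieves a larger exponent. For manifolds of positive reach, this resolution is polynomially finer than the accuracy $n^{-2/d}$ with which $M$ can be located. We also prove the conjecture of Cholaquidis, Fraiman and Moreno that every consistent estimator of the reach can be arbitrarily slow.
\end{abstract}

\section{Introduction}

The reach of a closed set $M\subset\R^D$ is the largest $r$ such that every point at distance less than $r$ from $M$ has exactly one nearest point in $M$. It was introduced by Federer \cite{fed}. A lower bound on the reach limits both the curvature of a manifold and the narrowness of its bottlenecks. It is a standard shape restriction in set estimation \cite{cfp} and in manifold learning \cite{gen,nsw}. Since the guarantees in these areas depend on the reach, one would like to learn it from the data.

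For smooth closed manifolds this problem is well understood. An estimator that uses known tangent spaces was proposed in \cite{akc}, and one based on the convexity defect function in \cite{bhhs}. For manifolds of dimension $d$ and class $C^k$, $k\ge3$, the minimax rate is $n^{-(k-2)/d}$ up to logarithms \cite{abl}. Positive reach alone gives only $C^{1,1}$ regularity, where these rates say nothing.

Without smoothness, Cholaquidis, Fraiman and Moreno \cite{cfm} proposed a plug-in estimator based on the metric characterization in \cite{blw}. They showed that a sample cannot decide whether the support of a density has zero reach, and they conjectured that any consistent estimator is arbitrarily slow on some set of positive reach. Cotsakis \cite{cot} gave convergent upper bounds, with rates under an additional regularity condition. That no estimator is uniformly consistent under positive reach alone is shown in \cite[Proposition 2.9]{akc}.

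The obstruction is that a bump too small to be sampled can change the reach completely. A sample can therefore describe the reach only up to small modifications of $M$. We determine how small these modifications can be. Let $\reach_\eps(M)$ be the largest reach of a closed manifold within $L^p$ distance $\eps$ of $M$. We look for the smallest $\eps_n$ for which some estimator satisfies
$$\reach(M)\le\hat r_n\le\reach_{\eps_n}(M)+\eta$$
with probability tending to one, uniformly, for every fixed $\eta>0$. For noiseless samples from densities bounded below on closed manifolds with bounded $C^{1,\alpha}$ charts, and a large enough model constant, the answer is $\eps_n=n^{-a_*+o(1)}$, where
\begin{equation}\label{astar}
a_*=\min\Big\{\frac2d+\frac2{3d-1},\ \frac{1+\alpha}d+\frac1p\Big\}.
\end{equation}
One estimator attains this exponent for all $\alpha\in(0,1]$ and all $p\in[1,\infty)$. The case $\alpha<1$ includes manifolds of zero reach.

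For $\alpha=1$ we have $a_*>2/d$, whereas the minimax rate for estimating $M$ in Hausdorff distance is $(\log n/n)^{2/d}$ \cite{gen,kz}. Averaging the distance would not improve the power of $n$, because a fixed proportion of the cubes of side $\ell=n^{-1/d}$ contain no observation. The following heuristic explains the gain. Neighbouring observations determine the tangent planes up to an angle $\ell$. A bend of length $h\ll\ell$ is then exposed by three observations that lie within distance $h$ of each other and are collinear up to $h^2/\ell$. There are about $n(h/\ell)^{3d-1}$ such triples. Setting this number equal to one and solving for the height $h^2$ of the bend gives the first term in \eqref{astar}. The second term corresponds to a single spike lying between the observations.

The closest testing problem is that of Fefferman, Mitter and Narayanan \cite{fmn}. They decide, up to constant factors, whether an arbitrary distribution is within mean squared distance $\eps$ of a manifold of given reach and volume. They use about $\eps^{-d/2-2}$ points, enough to evaluate all candidate manifolds. Their setting is more general than ours and does not give the exponent \eqref{astar}. Testing is known to be easier than learning for convexity of planar figures with labelled points \cite{bmr}. In Gaussian white noise, by contrast, testing convexity is essentially as hard as estimation \cite{jn}.

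Several of our tools are classical. One-sided inference is developed in \cite{don}. Our estimator modifies that of \cite{akc}, where the alignment of sample points also governs the rate, and uses the convex relaxation of projectors familiar from \cite{vu}. The upper bound combines Whitney's extension theorem with a stopping-time argument of Calder\'on--Zygmund type. The lower bound uses moment matching as in \cite{lns}, and the proof of the conjecture is a diagonal argument in the spirit of \cite{dev}.

Section \ref{defs} contains the definitions and the approximation theorem on which the upper bound rests. Section \ref{est} introduces the estimator. Section \ref{non} gives the lower bound and proves the conjecture, and Section \ref{ex} lists some special cases. The longer proofs are in the Appendix.

\section{Main definitions and geometric results}\label{defs}

Fix integers $1\le d<D$ and numbers $0<\alpha\le1$ and $1\le p<\infty$. We write $B(x,t)$ for a closed ball, $|A|$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure and $d_H$ for Hausdorff distance. The norm of a second derivative is $\|\nabla^2F(x)\|=\sup_{\|v\|=1}\|\nabla^2F(x)(v,v)\|$. A \emph{closed manifold} is a non-empty compact $d$-dimensional $C^1$ submanifold of $\R^D$ without boundary. By \cite[Theorem 4.18]{fed}, a closed manifold satisfies
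\begin{equation}\label{federer}
\frac1{\reach(M)}=\sup_{x\ne y\in M}\varrho_M(x,y),\qquad \varrho_M(x,y)=\frac{2\dist(y-x,T_xM)}{\|y-x\|^2}.
\end{equation}

\begin{defn}\label{model}
A distribution $P$ belongs to $\mathcal P(\alpha,L)$ if its support is a closed manifold $M\subset B(0,L)$ and the following hold.
\begin{enumerate}
\item For each $x\in M$ there is $f_x:T_xM\cap B(0,1/L)\to T_xM^\perp$ with $f_x(0)=0$, $\nabla f_x(0)=0$ and $\|\nabla f_x(u)-\nabla f_x(v)\|\le L\|u-v\|^\alpha$. Its graph, translated to $x$, is contained in $M$ and contains $M\cap B(x,1/L)$.
\item $P(A)\ge\mathcal H^d(A\cap M)/L$ for every Borel set $A$.
\end{enumerate}
\end{defn}

A closed manifold has positive reach exactly when it is $C^{1,1}$; see \cite{lw}. Thus for $\alpha=1$ the model imposes no smoothness beyond positive reach. The second condition is a form of standardness.

\begin{defn}
For closed manifolds $M$ and $K$, let $\mathcal L_p(M,K)^p=\int_M\dist(x,K)^p\,d\mathcal H^d(x)$. The \emph{reach of $M$ at resolution $\eps$} is
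$$\reach_\eps(M)=\sup\{\reach(K):K\text{ a closed manifold},\ \mathcal L_p(M,K)\le\eps\}.$$
\end{defn}

We next remove the tangent spaces from \eqref{federer}. Let $\mathcal Q$ be the compact convex set of symmetric $D\times D$ matrices with eigenvalues in $[0,1]$ and trace $D-d$. It contains all orthogonal projectors of rank $D-d$. Put $\|v\|_Q=\langle Qv,v\rangle^{1/2}$ and, for $Y\subset\R^D$,
$$\Gamma(Y)=\sup_{x\in Y}\ \inf_{Q\in\mathcal Q}\ \sup_{y\in Y\setminus\{x\}}\frac{2\|y-x\|_Q}{\|y-x\|^2}.$$
This quantity is non-decreasing in $Y$.

\begin{lem}\label{basic}
Let $M$ be a closed manifold.
\begin{enumerate}
\item[(a)] If $x\in M$, $Q\in\mathcal Q$, $\kappa<\infty$ and $\|y-x\|_Q\le\kappa\|y-x\|^2/2$ for all $y\in M$, then $Q$ is the projector onto $T_xM^\perp$. Hence $\Gamma(M)=1/\reach(M)$.
\item[(b)] If $\dist(x,Y_n)\to0$ for all $x\in M$, then $1/\reach(M)\le\liminf\Gamma(Y_n)$.
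\item[(c)] $\reach_\eps(M)$ decreases to $\reach(M)$ as $\eps\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), divide by $\|y-x\|$ and let $y\to x$. Then $Q$ vanishes on $T_xM$, and the trace forces it to be the identity on $T_xM^\perp$. Now use \eqref{federer}.

For (b), pass to a subsequence along which $\Gamma(Y_n)$ tends to a finite limit $\kappa$. Take $x_n\in Y_n$ with $x_n\to x$, and nearly optimal matrices $Q_n$ at $x_n$. Any limit point of $Q_n$ satisfies the inequality in (a).

For (c), if $\mathcal L_p(M,K_n)\to0$, then the $1$-Lipschitz functions $\dist(\cdot,K_n)$ tend to zero on $M$. Apply (b) to $Y_n=K_n$ and (a) to each $K_n$.
\end{proof}

The main step of the upper bound is a statement about functions. Fix $\rho>0$ and let $\B_t=B(0,t\rho)\subset\R^d$. Given $f:\B_4\to\R^{D-d}$, call a finite set $Y\subset\B_4$ \emph{$\kappa$-flat for $f$} if for each $x\in Y$ there is a linear map $A$ such that
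\begin{equation}\label{flat}
\|f(y)-f(x)-A(y-x)\|\le\tfrac\kappa2\|y-x\|^2\qquad\text{for all }y\in Y.
\end{equation}
Subsets of $\kappa$-flat sets are $\kappa$-flat.

\begin{teo}\label{approx}
Let $\kappa,b,\delta>0$, and let $f_n:\B_4\to\R^{D-d}$ be bounded in $C^{1,\alpha}$, where $n$ ranges over an infinite set of integers. Suppose that a Poisson process of intensity $bn$ on $\B_4$ is $\kappa$-flat for $f_n$ with probability at least $\delta$. Then for every $a<a_*$ there are smooth functions $g_n$ on $\B_1$ such that
$$\sup_{\B_1}\|\nabla^2g_n\|\le\kappa+o(1),\qquad\|f_n-g_n\|_{C^1(\B_1)}=o(1),\qquad\|f_n-g_n\|_{L^p(\B_1)}=o(n^{-a}).$$
\end{teo}

\section{Reach estimation}\label{est}

Let $\X_n=\{X_1,\dots,X_n\}$ be an iid sample from $P$. Our estimator is
$$\hat r_n=\frac1{\Gamma(\X_n)}=\min_i\ \max_{Q\in\mathcal Q}\ \min_{j:X_j\ne X_i}\frac{\|X_j-X_i\|^2}{2\|X_j-X_i\|_Q}.$$
It is the estimator of \cite{akc}, except that each observation is given the relaxed normal space most favourable to it. It depends on $d$, but not on $\alpha$, $p$, $L$ or any bandwidth. It is computed by $n$ semidefinite programs: for each $i$, minimize $t$ over $Q\in\mathcal Q$ subject to $4\|X_j-X_i\|_Q^2\le t\|X_j-X_i\|^4$ for all $j$.

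By Lemma \ref{basic}, if the support of $P$ is any closed manifold $M$, then $\hat r_n\ge\reach(M)$ for every $n$, and $\hat r_n$ decreases to $\reach(M)$ almost surely. Our main result is the following uniform bound.

\begin{teo}\label{upper}
For every $L$, every $\eta>0$ and every $a<a_*$,
\begin{equation}\label{main}
\inf_{P\in\mathcal P(\alpha,L)}P^{\otimes n}\Big(\reach(M)\le\hat r_n\le\reach_{n^{-a}}(M)+\eta\Big)\longrightarrow1,
\end{equation}
where $M$ is the support of $P$.
\end{teo}

For $0<r'<r<\infty$, consider the following hypotheses on $P\in\mathcal P(\alpha,L)$:
\begin{equation}\label{test}
\mathsf H_0:\ \reach(M)\ge r,\qquad\qquad\mathsf H_1:\ \reach_{n^{-a}}(M)\le r'.
\end{equation}
Taking $\eta<r-r'$ in Theorem \ref{upper} gives a test.

\begin{cor}\label{cortest}
The test that rejects when $\hat r_n<r$ never rejects under $\mathsf H_0$. If $a<a_*$, its power tends to one uniformly over $\mathsf H_1$.
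\end{cor}

\begin{rem}
The loss $\mathcal L_p$ is one-sided, but the proof does not exploit this. Theorem \ref{upper} remains true if $\reach_\eps(M)$ is defined using only the images of $M$ under $C^1$ embeddings that differ from the identity by at most $\eps$ in $L^p(M)$.
\end{rem}

\section{Non-estimability}\label{non}

The exponent $a_*$ cannot be improved, however far apart $r'$ and $r$ are.

\begin{teo}\label{lower}
Let $0<r'<r<\infty$, and let $L$ be large enough in terms of $d$, $r$ and $r'$. If $a>a_*$, then every sequence of tests for \eqref{test} satisfies
$$\liminf_n\Big\{\sup_{\mathsf H_0}P^{\otimes n}(\text{reject})+\sup_{\mathsf H_1}P^{\otimes n}(\text{accept})\Big\}\ge1.$$
In particular, no estimator satisfies \eqref{main} with $a>a_*$ and $\eta<r-r'$.
\end{teo}

Both results of this section use the following perturbations. Let $M_0\subset\R^{d+1}\subset\R^D$ be the boundary of the $2r$-neighbourhood of $[-2,2]^d\times\{-2r\}$ in $\R^{d+1}$. It has reach $2r$ and contains the face $[-2,2]^d\times\{0\}$. For a real function $f$ supported in $[-1,1]^d$, let $M_f$ be obtained by replacing this face with the graph of $f$. If $f\in C^{1,1}$ and $\|f\|_{C^1}$ is small enough in terms of $d$ and $r$, then
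\begin{equation}\label{pert}
1/\reach(M_f)\le\max\{\|\nabla^2f\|_\infty,\,1/r\}.
\end{equation}
Indeed, if both points in \eqref{federer} lie on the graph, Taylor's formula bounds $\varrho$ by $\|\nabla^2f\|_\infty$. If neither lies on the perturbed part, $\varrho$ is unchanged. All other pairs are a fixed distance apart, so $\varrho\le1/(2r)+O(\|f\|_{C^1})$ for them.

Let $q_0$ be the radial function that vanishes outside $B(0,2)$ and has radial derivative $t$ at radius $t\le1$ and $2-t$ at radius $t\in[1,2]$. Then $\|\nabla^2q_0\|_\infty=1$, and $\nabla^2q_0=I$ on the unit ball.

The next theorem proves the conjecture in the concluding remarks of \cite{cfm}.

\begin{teo}\label{slow}
Let $L$ be large enough in terms of $d$. Suppose that an estimator $r_n$ converges in probability to the reach for every $P\in\mathcal P(1,L)$, and let $\beta_n\to0$. Then there is a closed manifold $M$ of reach $1/2$ whose uniform distribution $P$ belongs to $\mathcal P(1,L)$ and satisfies
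$$\limsup_nP^{\otimes n}\big(|r_n-\reach(M)|>\beta_n\big)=1.$$
\end{teo}

\begin{proof}
Take $r=1$, $\kappa_k=2-2^{-k}$, and disjoint balls in $[-1,1]^d$ with centres $z_k$, $k\ge1$. For small $h_i$, to be chosen, put $f_k=\sum_{i\le k}\kappa_ih_i^2q_0((\cdot-z_i)/h_i)$ for $1\le k\le\infty$, with each term supported in its own ball. By \eqref{pert} and the curvature at the points $z_i$, the reach of $M_{f_k}$ is $1/\kappa_k$, and that of $M=M_{f_\infty}$ is $1/2$. The uniform distributions $P_k$ on these manifolds belong to $\mathcal P(1,L)$.

Let $\Delta_k=(1/\kappa_k-1/2)/2$. Once $h_1,\dots,h_k$ are fixed, choose $n_k>n_{k-1}$ such that $\beta_{n_k}<\Delta_k$ and $P_k^{\otimes n_k}(|r_{n_k}-1/\kappa_k|>\Delta_k)\le1/k$. Choose all later $h_i$ so small that $P_k$ and $P_\infty$ are within $1/(kn_k)$ in total variation. Under $P_\infty$ we then have $r_{n_k}\ge1/2+\Delta_k$ with probability at least $1-2/k$.
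\end{proof}

\begin{rem}
The same proof applies to the solids in $\R^{d+1}$ bounded by the $M_f$. Hence the polynomial rates stated in \cite[Corollary 1 and Remark 1]{cfm} cannot hold for all the distributions considered there. The proof of \cite[Theorem 2]{cfm} restricts attention to pairs of points that are far apart, and the close pairs responsible for Theorem \ref{slow} are not covered by it.
\end{rem}

\section{Some examples}\label{ex}

Table \ref{tab} lists some values of $a_*$. For surfaces of positive reach and $p\le2$, a lower bound on the reach can be tested at resolution $\eps$ with $\eps^{-5/7+o(1)}$ points, while locating the surface to that accuracy takes about $\eps^{-1}$. For $p=1$ and $d\ge2$, the first term of \eqref{astar} is the smaller one for every $\alpha$. In that case, admitting manifolds of zero reach does not change the exponent.

\begin{table}[ht]
\centering
\caption{The exponent $a_*$, and the exponent $2/d$ for estimating a manifold of positive reach.}\label{tab}
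\medskip
\begin{tabular}{c|cc|cc|c}\toprule
&\multicolumn{2}{c|}{$\alpha=1$}&\multicolumn{2}{c|}{$\alpha=1/2$}&\\
$d$&$p=1$&$p=2$&$p=1$&$p=2$&$2/d$\\\midrule
1&$3$&$5/2$&$5/2$&$2$&$2$\\
2&$7/5$&$7/5$&$7/5$&$5/4$&$1$\\
3&$11/12$&$11/12$&$11/12$&$11/12$&$2/3$\\\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

Without extra smoothness, the reach of a closed manifold has no rate of estimation. There is, however, a definite resolution at which it can be estimated uniformly, and its exponent is \eqref{astar}. We have not determined the remaining factor $n^{o(1)}$, nor how the resolution changes when $\eta$ tends to zero with $n$. Our results assume noiseless data, known $d$ and fixed $D$. They do not cover manifolds with boundary, since $\hat r_n$ does not detect a small reach caused by the shape of the boundary.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{upper}}

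The first inequality in \eqref{main} always holds. Suppose that the theorem fails. Then for some $\delta>0$ and infinitely many $n$ there are $P_n\in\mathcal P(\alpha,L)$, with supports $M_n$, under which $\hat r_n>t_n+\eta$ with probability at least $\delta$. Here $t_n=\reach_{n^{-a}}(M_n)$. Pass to a subsequence such that $t_n\to t\in[0,\infty]$. By the Arzel\`a--Ascoli theorem we may also assume that $M_n$ converges to a closed manifold $M_\infty$, in Hausdorff distance and in $C^1$ in local graph charts.

Put $r=t+\eta/2$ if $t<\infty$, and $r=L+1$ otherwise. Let $\kappa=1/r$. Small balls of radius $\eps$ centred on $M_n$ have probability at least $c\eps^d$. Hence, for large $n$, the event
$$\mathcal G_n=\{\Gamma(\X_n)\le\kappa,\ d_H(\X_n,M_n)\le n^{-1/(2d)}\}$$
has probability at least $\delta/2$. Lemma \ref{basic}(b) gives $\reach(M_\infty)\ge r$.

This excludes $t=\infty$. Indeed, at a point $x\in M_\infty$ of maximal norm, the vector $x$ is normal and $\langle x-y,x\rangle\ge\|x-y\|^2/2$ for all $y\in M_\infty$, so $\reach(M_\infty)\le L$.

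Fix $\theta\in(0,1/4)$. We construct closed manifolds $K_n$ with $\mathcal L_p(M_n,K_n)\le n^{-a}$ and $\reach(K_n)\ge r/(1+C\theta)$, where $C$ is an absolute constant. For small $\theta$ this contradicts $t_n\to t<r$.

\medskip\noindent\emph{Step 1: local patches.}
Choose $\rho>0$ and finitely many points $z_i\in M_\infty$. In the coordinates given by $T_{z_i}M_\infty$ and its complement, with origin $z_i$, let $\mathcal C_i(s)=\B_s\times B(0,\rho)$. We can arrange that the interiors of the $\mathcal C_i(1/2)$ cover $M_\infty$, and that for large $n$ the set $M_n\cap\mathcal C_i(4)$ is the graph of a function $f_{n,i}$ on $\B_4$. These functions can be taken to satisfy $\|\nabla f_{n,i}\|\le\theta$, and they are bounded in $C^{1,\alpha}$.

On $\mathcal G_n$, let $Q$ attain the infimum in $\Gamma(\X_n)$ at a sample point $x$. Then $Q$ is within $o(1)$ of the normal projector of $M_n$ at $x$, uniformly in $x$ and in the realization. Otherwise a convergent subsequence would contradict Lemma \ref{basic}(a) for $M_\infty$. Let $T$ be spanned by the eigenvectors of the $d$ smallest eigenvalues of $Q$. Then $\dist(v,T)\le(1+o(1))\|v\|_Q$ for all $v$.

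If $x\in\mathcal C_i(4)$, then $T$ is the graph of a linear map of norm at most $\theta+o(1)$. It follows that the horizontal projection of $\X_n\cap\mathcal C_i(4)$ is $\kappa'$-flat for $f_{n,i}$ with $\kappa'=(1+\theta^2)^{3/2}(1+o(1))\kappa\le(1+\theta)\kappa$.

Take a Poisson number of the observations, with mean $n/2$, and thin them. By condition 2 of Definition \ref{model}, outside an event of probability $o(1)$ the projection above contains a Poisson process of intensity $n/(2L)$ on $\B_4$. Theorem \ref{approx} therefore gives functions $g_{n,i}$ on $\B_1$. Their graphs $K_{n,i}$ have second fundamental forms of norm at most $(1+\theta)\kappa+o(1)$.

\medskip\noindent\emph{Step 2: gluing.}
By the smoothing theorems in \cite[Chapter 2]{hir}, there are a compact smooth manifold $M_*$ and a smooth map $\pi$ from a neighbourhood of $M_\infty$ to $M_*$ whose restriction to $M_\infty$ is a $C^1$ diffeomorphism. Let $(\chi_i)$ be a smooth partition of unity on $M_*$, subordinate to the images of $M_\infty\cap\operatorname{int}\mathcal C_i(1/2)$.

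For large $n$, the restriction of $\pi$ to $M_n$ has an inverse $\psi_n$, and its restriction to $K_{n,i}$ has a smooth inverse $\psi_{n,i}$ near the support of $\chi_i$. All these maps converge in $C^1$ to $(\pi|_{M_\infty})^{-1}$, and the $\psi_{n,i}$ have bounded second derivatives. Hence $\Psi_n=\sum_i\chi_i\psi_{n,i}$ is an embedding for large $n$. Let $K_n=\Psi_n(M_*)$.

Since $\sum_i\chi_i=1$ and the $\psi_{n,i}$ differ from each other by $o(1)$ in $C^1$, in local coordinates we have
$$\nabla^2\Psi_n=\sum_i\chi_i\nabla^2\psi_{n,i}+o(1).$$
The second fundamental form is the normal component of the second derivative. Moreover, the first derivatives and normal spaces of $\Psi_n$ and $\psi_{n,i}$ agree up to $o(1)$. So the second fundamental form of $K_n$ has norm at most $(1+\theta)\kappa+o(1)$.

\medskip\noindent\emph{Step 3: reach and distance.}
There is a fixed $\rho'>0$ such that any two points of $K_n$ at distance at most $\rho'$ lie in a common $\mathcal C_i(1)$. There $K_n$ is the graph of a function with slope at most $2\theta$, and thus with second derivative at most $(1+C\theta)\kappa$. Taylor's formula gives $\varrho_{K_n}\le(1+C\theta)\kappa$ for such pairs. For the remaining pairs, $C^1$ convergence gives $\varrho_{K_n}\le\sup\varrho_{M_\infty}+o(1)\le\kappa+o(1)$. By \eqref{federer}, $\reach(K_n)\ge r/(1+C\theta)$.

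Finally, suppose that $\chi_i(z)>0$, and write $\psi_n(z)=(u,f_{n,i}(u))$. The point $(u,g_{n,i}(u))$ lies on $K_{n,i}$, and the maps $\pi$ and $\psi_{n,i}$ are uniformly Lipschitz. Therefore
$$\|\psi_{n,i}(z)-\psi_n(z)\|\le C'\|g_{n,i}(u)-f_{n,i}(u)\|,$$
with $C'$ independent of $n$. So $\Psi_n\circ\pi$ maps $M_n$ onto $K_n$ and differs from the identity by $o(n^{-a})$ in $L^p(M_n)$. \qed

\subsection{Proof of Theorem \ref{approx}}

We write $f=f_n$ and take $n$ large. Fix a small $\gamma>0$ and put
$$N=n^\gamma,\qquad R=Nn^{-1/d},\qquad H_0=N^2R.$$
Constants $C$ do not depend on $n$. When $C$ appears as an exponent of $N$, it depends only on $d$ and $p$.

We first approximate $f$ at the scale $R$ of the sample. We then improve the approximation at finitely many smaller scales, leaving it unchanged near the places where $f$ bends too much.

\medskip\noindent\emph{Step 1: the first approximation.}
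Split the process into two independent processes of intensity $bn/2$. With probability tending to one, the first is $R$-dense in $\B_4$. We can therefore fix an $R$-dense realization whose union with the second process $\Pi$ is $\kappa$-flat with probability at least $\delta/2$. Let $Y$ be a maximal $R$-separated subset of this realization. It is $\kappa$-flat and $2R$-dense. Density has the following consequence.
\begin{quote}
$(*)$ Let $x\in\B_4$ and $CR\le t\le9\rho$. An affine map bounded by $m$ on $Y\cap B(x,t)$ is bounded by $Cm$ on $B(x,t)$, and its slope is at most $Cm/t$.
\end{quote}
Let $A_y$, $y\in Y$, be the linear maps in \eqref{flat}. Applying $(*)$ to the difference of the affine maps at $y$ and $y'$ gives $\|A_y-A_{y'}\|\le C\|y-y'\|$. Together with \eqref{flat}, this is the hypothesis of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein}. It yields $f_*$ on $\R^d$ with $C$-Lipschitz derivative, such that $f_*(y)=f(y)$ and $\nabla f_*(y)=A_y$ on $Y$. Applying $(*)$ to the first-order Taylor polynomials of $f-f_*$ gives
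\begin{equation}\label{crude}
\|f-f_*\|\le CR^{1+\alpha},\qquad\|\nabla f-\nabla f_*\|\le CR^\alpha\qquad\text{on }\B_4.
\end{equation}

Let $x,x'\in\B_4$ be at distance $t\ge R$. Moving both to nearest points of $Y$ and using \eqref{flat}, we get
$$\|f_*(x')-f_*(x)-\nabla f_*(x)(x'-x)\|\le\kappa t^2/2+CRt.$$
Let $g_0$ be the convolution of $f_*$ with a smooth even probability kernel of radius $NR$. It inherits this inequality near $\B_3$, and $\|\nabla^3g_0\|\le C/(NR)$. Taking $t=N^{1/2}R$ shows that
$$\|\nabla^2g_0\|\le\kappa+CN^{-1/2}\quad\text{on }\B_3.$$
On all of $\R^d$ we have $\|\nabla^2g_0\|\le C$ and $\|g_0-f_*\|\le CN^2R^2$.

\medskip\noindent\emph{Step 2: incompatible triples are rare.}
If $x\in\B_4$ and $A$ satisfy \eqref{flat} for all $y\in Y$, then $(*)$ gives, for a constant $C_1$,
$$\|f(x)-f_*(x)\|\le C_1R^2,\qquad\|A-\nabla f_*(x)\|\le C_1R.$$
Let $E_{-1}$ be the set of $x\in\B_4$ at which the first inequality fails. Let $\mathcal I$ be the set of triples $(x,y,z)\in\B_4^3$ with $y,z\in B(x,H_0)$ for which no $A$ satisfies both the second inequality and the inequality in \eqref{flat} at $y$ and at $z$.

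With probability at least $\delta/2$, the process $\Pi$ has no point in $E_{-1}$ and no triple in $\mathcal I$. The first fact gives $|E_{-1}|\le C/n$. For the second, let $\Xi$ count the ordered triples of $\Pi$ in $\mathcal I$, so that $\E\Xi=(bn/2)^3|\mathcal I|$. Only pairs of triples with a common point contribute to the variance. Such a pair has at most two further points, both within $2H_0$ of the common one. Thus $\operatorname{Var}\Xi\le C(1+nH_0^d)^2\,\E\Xi\le N^C\E\Xi$, and Chebyshev's inequality gives
\begin{equation}\label{rare}
|\mathcal I|\le N^Cn^{-3}.
\end{equation}

\medskip\noindent\emph{Step 3: random nearly collinear triples.}
Let $V$, $\lambda$ and $U$ be independent. Here $V$ has a smooth even density that is positive exactly on $\{1<\|v\|<2\}$, $\lambda$ is uniform on $[1,2]$, and $U$ is uniform on the unit ball. For $h\le H_0/N$, the \emph{triple at $x$ of scale $h$} is $(x,y,z)$, where
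$$y=x+hV,\qquad z=x-\lambda hV+wU,\qquad w=\frac{h^2}{N^2H_0}.$$
Put
$$\Delta_hF(x)=\frac{\lambda F(y)+F(z)}{1+\lambda}-F(x),$$
and let $\Delta_h^0$ be the same expression with $U=0$. Then $\E\Delta_hF=F*\phi_h-F$, where $\phi_h$ is a smooth even probability density supported in $B(0,5h)$, with $\|\nabla^i\phi_h\|\le Ch^{-d-i}$ for $i\le3$.

For $x\in\B_3$, let $\pi_h(x)$ be the probability that this triple belongs to $\mathcal I$. The density of $y$ is at most $Ch^{-d}$. Given $y$, the density of $z$ is at most $C/(hw^{d-1})$. By \eqref{rare},
\begin{equation}\label{prob}
\int_{\B_3}\pi_h(x)\,dx\le N^Cn^{-3}h^{-d-1}w^{1-d}\le N^Cn^{-1}(R/h)^{3d-1}.
\end{equation}

Suppose that the triple is not in $\mathcal I$. Averaging \eqref{flat} at $y$ and $z$ with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$ gives
$$\Big\|\Delta_hf(x)-\frac{w}{1+\lambda}\nabla f_*(x)U\Big\|\le\frac{\kappa\lambda}2h^2\|V\|^2+CH_0w.$$
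Let $g$ satisfy $\|\nabla^2g\|\le C$ and $\|g-f_*\|\le CH_0^2$ on $\R^d$. By interpolation, $\|\nabla g-\nabla f_*\|\le CH_0$. Also $\Delta_hg(x)=\Delta_h^0g(x)+w\nabla g(x)U/(1+\lambda)+O(hw)$. Hence, for a triple outside $\mathcal I$,
\begin{equation}\label{key}
\|\Delta_h(f-g)(x)+\Delta_h^0g(x)\|\le\frac{\kappa\lambda}2h^2\|V\|^2+\frac{Ch^2}{N^2}.
\end{equation}

\medskip\noindent\emph{Step 4: the exceptional sets.}
Let $H_j=N^{-j/2}H_0$, and let $J$ be the first index with $H_J\le Rn^{-1/(3d-1)}$. It does not depend on $n$. For $0\le j<J$, define
$$h_j=N^{-5}H_j,\qquad k_j=N^{-1}H_j,\qquad\rho_j=N^2H_j,\qquad m_j=n^{-1}(R/H_j)^{3d-1}.$$
We will probe $f$ at scale $h_j$, smooth it at scale $k_j$, and cut off at scale $\rho_j$. For small $\gamma$ all these scales tend to zero. Put
\begin{align*}
E_j&=E_{j-1}\cup\{x\in\B_3:\max(\pi_{h_j}(x),\pi_{k_j}(x))>N^{-11}\},\\
Z_j&=\{x:|E_j\cap B(x,10k_j)|>N^{-11}k_j^d\},\\
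\Omega_0&=\B_2,\qquad\Omega_{j+1}=\{x:\dist(x,Z_j\cup\Omega_j^c)>3\rho_j\}.
\end{align*}
Since $m_j$ increases with $j$, \eqref{prob} and Markov's inequality give $|E_j|\le N^Cm_j$. A maximal $21k_j$-separated subset of $Z_j$ has at most $N^{11}k_j^{-d}|E_j|$ points. So the $4\rho_j$-neighbourhood of $Z_j$ has measure at most $N^Cm_j$. As $3\sum_{l\ge i}\rho_l<4\rho_i$, the set $\B_1\setminus\Omega_{j+1}$ is covered by these neighbourhoods for $i\le j$. Therefore
\begin{equation}\label{lost}
|\B_1\setminus(\Omega_{j+1}\setminus E_j)|\le N^Cm_j.
\end{equation}

\medskip\noindent\emph{Step 5: the descent.}
We construct smooth functions $g_1,\dots,g_J$, equal to $g_0$ outside $\B_2$, such that
\begin{equation}\label{ind}
\sup_{\B_3}\|\nabla^2g_j\|\le\kappa+o(1),\qquad\|f-g_j\|\le H_j^2\ \text{ on }\Omega_j\setminus E_{j-1},\qquad\|g_{j+1}-g_j\|_\infty\le CH_j^2.
\end{equation}
The first two properties hold for $j=0$ by Steps 1 and 2. The third ensures that \eqref{key} applies to every $g_j$.

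Suppose that $g_j$ has been constructed, and drop the index from $H_j$, $h_j$ and $k_j$. Choose a smooth function $0\le\chi\le1$ that equals one on $\Omega_{j+1}$, is supported in $\{\dist(\cdot,Z_j\cup\Omega_j^c)>\rho_j\}$, and satisfies $\|\nabla^i\chi\|\le C\rho_j^{-i}$ for $i\le2$. Set
$$u=(f-g_j)\mathbf 1_{\Omega_j\setminus E_j},\qquad G=(g_j+u)*\phi_k,\qquad g_{j+1}=g_j+\chi\,(G-g_j).$$
Since $\|u\|\le H^2$ and $\|\nabla^2g_j\|\le C$, we have
\begin{equation}\label{der}
\|G-g_j\|\le CH^2,\qquad\|\nabla(u*\phi_k)\|+\|\nabla(G-g_j)\|\le CNH,\qquad\|\nabla^3G\|\le CN^3/H.
\end{equation}
The first of these is the third property in \eqref{ind}.

To bound the second derivative, fix $x$ in the support of $\chi$. Draw $X$ with density $\phi_k(\cdot-x)$, and an independent triple at $X$ of scale $h$. Its three points lie in $B(x,10k)\subset\Omega_j$, and each has density at most $Ck^{-d}$. Since $x\notin Z_j$, they all avoid $E_j$ except with probability $CN^{-11}$. Given $X\notin E_j$, the triple belongs to $\mathcal I$ with probability at most $N^{-11}$.

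Outside these events, $u=f-g_j$ at the three points, so \eqref{key} bounds $\|\Delta_hu(X)+\Delta_h^0g_j(X)\|$. On these events, the same quantity is at most $CH^2=CN^{10}h^2$. Averaging over $X$ and using Jensen's inequality, we obtain
$$\E\Big(\|\Delta_h(u*\phi_k)(x)+\Delta_h^0(g_j*\phi_k)(x)\|-\frac{\kappa\lambda}2h^2\|V\|^2\Big)_+\le\frac{Ch^2}N.$$
By \eqref{der}, replacing $\Delta_h$ with $\Delta_h^0$ costs at most $CwNH\le Ch^2/N$. Taylor's formula gives
$$\Delta_h^0G(x)=\tfrac\lambda2h^2\nabla^2G(x)(V,V)+O(h^3N^3/H),$$
and the remainder is $O(h^2/N^2)$. Thus
$$\E\big(\|\nabla^2G(x)(V,V)\|-\kappa\|V\|^2\big)_+\le C/N.$$
If a quadratic map has norm at least $\kappa+\eta$, then it exceeds $(\kappa+\eta/2)\|v\|^2$ on a cone whose aperture depends only on $\kappa$ and $\eta$. Hence $\|\nabla^2G(x)\|\le\kappa+o(1)$, uniformly on the support of $\chi$. Finally, by \eqref{der},
$$\nabla^2g_{j+1}=(1-\chi)\nabla^2g_j+\chi\nabla^2G+O\big(NH/\rho_j+H^2/\rho_j^2\big),$$
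and the last term is $O(1/N)$. This proves the first property in \eqref{ind} for $j+1$.

For the second property, let $x\in\Omega_{j+1}\setminus E_j$ and take the triple at $x$ of scale $k$. As before, except with probability $CN^{-11}$, it avoids $E_j$ and is not in $\mathcal I$. In that case \eqref{key} gives $\|\Delta_ku(x)\|\le Ck^2$. Taking expectations,
$$\|u*\phi_k(x)-u(x)\|\le Ck^2+CN^{-11}H^2\le Ck^2.$$
Also $\|g_j*\phi_k-g_j\|\le Ck^2$, because $\phi_k$ is even. Since $f(x)=g_j(x)+u(x)$ and $g_{j+1}(x)=G(x)$, we conclude that $\|f(x)-g_{j+1}(x)\|\le CH^2/N^2\le H_{j+1}^2$.

\medskip\noindent\emph{Step 6: the error.}
Let $g=g_J$. It has the required second derivative. By \eqref{crude} and $\|\nabla g-\nabla f_*\|\le CH_0$, we have $\|f-g\|_{C^1(\B_1)}\to0$.

By \eqref{ind}, $\|f-g\|\le CH_j^2$ on $\Omega_j\setminus E_{j-1}$, and these sets decrease with $j$. On $E_{-1}$, \eqref{crude} gives $\|f-g\|\le N^CR^{1+\alpha}$. Classify the other points of $\B_1$ by the last of these sets that contains them. By \eqref{lost},
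$$\|f-g\|_{L^p(\B_1)}^p\le N^C\Big(\frac{R^{(1+\alpha)p}}n+\sum_{j<J}H_j^{2p}m_j+H_J^{2p}\Big).$$
The summand $H^{2p}n^{-1}(R/H)^{3d-1}$ is a power of $H$, so on $[Rn^{-1/(3d-1)},H_0]$ it is largest at an endpoint. Its values there are $R^{2p}n^{-2p/(3d-1)}$ and at most $N^CR^{2p}/n$. Since $\alpha\le1$, we obtain
$$\|f-g\|_{L^p(\B_1)}\le N^C\big(n^{-(1+\alpha)/d-1/p}+n^{-2/d-2/(3d-1)}\big)\le2n^{C\gamma-a_*}.$$
It remains to choose $\gamma$ with $C\gamma<a_*-a$. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $P_f$ be the image of the uniform distribution on $M_0$ under the vertical displacement that maps $M_0$ to $M_f$. Let $\kappa_1=3/r'$. The functions $f$ used below tend to zero in $C^1$, and their gradients have $\alpha$-H\"older constants bounded by a multiple of $1+\kappa_1$. Hence $P_f\in\mathcal P(\alpha,L)$ for $L$ large enough. The following lemma will place them in $\mathsf H_1$.

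\begin{lem}\label{far}
Suppose that $\nabla^2f\ge\Lambda I$ on $B(u_0,h)$, where $\Lambda\ge2/r'$, and that $h$ and $\|\nabla f\|_\infty$ are small enough. Then every closed manifold $K$ with $\reach(K)>r'$ satisfies
$$\int_{B(u_0,h)}\dist\big((u,f(u)),K\big)^p\,du\ge c\,\Lambda^ph^{2p+d},$$
where $c>0$ depends only on $d$ and $p$.
\end{lem}

\begin{proof}
Here $o(1)$ refers to $h+\|\nabla f\|_\infty\to0$. Note that $\Lambda h\le\|\nabla f\|_\infty$. Fix $u\in B(u_0,h/2)$. Suppose that the points of the graph above $u$ and above $u\pm he_i/2$, $1\le i\le d$, are all within $\Lambda h^2/100$ of points $y_0,y_{\pm i}\in K$. Then $y_{\pm i}-y_0=\pm he_i/2+o(h)$. With $T=T_{y_0}K$, \eqref{federer} gives
$$\dist(y_{\pm i}-y_0,T)\le(1+o(1))\frac{h^2}{8r'}.$$
So each of $e_1,\dots,e_d$ is within $o(1)$ of $T$. Since $\dim T=d$, it follows that $\dist(e_{d+1},T)=1-o(1)$.

The vector $y_1+y_{-1}-2y_0$ is within $4\Lambda h^2/100$ of $te_{d+1}$ for some $t\ge\Lambda h^2/4$. Its distance to $T$ is therefore at least $(0.21-o(1))\Lambda h^2$. By the last display, this distance is at most $(0.125+o(1))\Lambda h^2$, a contradiction. So one of the $2d+1$ points is farther than $\Lambda h^2/100$ from $K$. Integrate over $u$.
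\end{proof}

Fix a small $\gamma>0$. We treat the two terms in \eqref{astar} separately.

\medskip\noindent\emph{One spike.}
Suppose that $a>(1+\alpha)/d+1/p$. Take $h=n^{-1/d-\gamma}$ and $f=\kappa_1h^{1+\alpha}q_0(\cdot/h)$. The total variation distance between $P_0^{\otimes n}$ and $P_f^{\otimes n}$ is at most $Cnh^d\to0$, and $P_0$ satisfies $\mathsf H_0$. By Lemma \ref{far} with $\Lambda=\kappa_1h^{\alpha-1}$, every $K$ of reach greater than $r'$ has $\mathcal L_p(M_f,K)\ge ch^{1+\alpha+d/p}$. For small $\gamma$ this exceeds $n^{-a}$, so $P_f$ satisfies $\mathsf H_1$.

\medskip\noindent\emph{Many small bends.}
Suppose that $a>2/d+2/(3d-1)$. Put
$$\ell=\frac1{4\lceil n^{1/d}\rceil},\qquad\sigma=n^{-1/(3d-1)-\gamma},\qquad s=\sigma^{1+\gamma}.$$
Tile $[-1,1]^d$ with cells of side $8\ell$. In a cell with centre $x_0$ we take
$$f(x)=\ell^2(G+\xi q)\big((x-x_0)/\ell\big),$$
where $q$, $\xi$ and $G$ are defined next. The variables $\xi$ and $G$ are independent, and they are drawn independently in different cells.

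The function $q$ is the sum of the bumps $s^2q_0((\cdot-z)/s)$ over $z\in4s\mathbb Z^d\cap B(0,1/5)$. It is supported in $B(0,1/4)$, and it satisfies $|q|\le Cs^2$, $\|\nabla q\|\le Cs$ and $\|\nabla^2q\|\le1$.

The amplitude $\xi$ has law $\mu_0$ under the first prior and $\mu_1$ under the second. Fix an integer $k$ and distinct points $t_0,\dots,t_k\in[0,1/(2r)]$. By Lagrange interpolation there are weights $\omega_i$ with $\kappa_1^j=\sum_i\omega_it_i^j$ for $0\le j\le k$. Let $\mu_0$ and $\mu_1$ be the probability measures proportional to $\sum_i\omega_i^+\delta_{t_i}$ and $\delta_{\kappa_1}+\sum_i\omega_i^-\delta_{t_i}$. They have the same first $k$ moments, and $\mu_1$ has an atom at $\kappa_1$.

The function $G$ is a Gaussian background, with the same law under both priors. Let $\chi$ be smooth, equal to one on $B(0,2)$ and supported in $B(0,3)$. Consider the dictionary of functions
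$$4^{-j}\chi(2^j(x-y)),\qquad2^{-j}(x-y)_i\,\chi(2^j(x-y)),\qquad1\le i\le d,$$
indexed by $j\ge0$ with $2^{-j}\ge\sigma/100$ and by $y\in2^{-j}d^{-1/2}\mathbb Z^d\cap B(0,1)$. Let $G$ be their sum with independent $N(0,\log^{-6}n)$ coefficients.

With probability tending to one, all coefficients in all cells are at most $\log^{-2}n$ in absolute value. There are $O(\log n)$ levels, each with bounded overlap and bounded $C^2$ norms. So $\|G\|_{C^2}\le C/\log n$ in every cell. By \eqref{pert}, $P_f$ then satisfies $\mathsf H_0$ under the first prior.

Under the second prior, with probability tending to one, a fixed proportion of the cells have $\xi=\kappa_1$. Then $\nabla^2f\ge(2/r')I$ on at least $c(s\ell)^{-d}$ balls of radius $s\ell$ with disjoint interiors. By Lemma \ref{far}, $\mathcal L_p(M_f,K)\ge c(s\ell)^2$ whenever $\reach(K)>r'$. For small $\gamma$ this exceeds $n^{-a}$, so $P_f$ satisfies $\mathsf H_1$.

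It remains to show that the two mixtures are indistinguishable. We may observe a Poisson number of points with mean $2n$, since this number exceeds $n$ with probability tending to one. The positions of the points before displacement have the same law for every $f$. In each rescaled cell they form a Poisson process $S$ on $[-4,4]^d$ of bounded intensity.

Consider three points of $S\cap B(0,1/2)$ with diameter at most $2\sigma$. Let $w$ be the distance from the remaining point to the line through a farthest pair, and put $R=40\sigma^2/w\in[20\sigma,\infty]$. Call the triple \emph{bad} if $R>1$, or if another point of $S$ lies within distance $R$ of it.

\begin{lem}\label{hide}
The probability that $S$ contains a bad triple is at most $C\sigma^{3d-1}$. If it contains none, then some linear combination of the dictionary agrees with $q$ on $S$ and has a coefficient vector of norm at most $C\sigma^\gamma\,\#S$.
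\end{lem}

\begin{proof}
Given a triple, the probability that it is bad is at most $C\min(1,R^d)$. Parametrize the triple by one end of its longest side, that side (of length $e$), and the two components of the third point along and across it. The expected number of bad triples is at most
$$C\int_0^{2\sigma}e^{d-1}\cdot e\,de\int_{\R^{d-1}}\min\{1,(\sigma^2/\|v\|)^d\}\,dv\le C\sigma^{d+1}\sigma^{2d-2}.$$
For $d=1$ the inner integral is read as one.

For the second claim we use patches. Let $x\in B(0,1/2)$ and $t\in[\sigma/8,1]$. Let $A$ be an affine function with $|A(x)|\le C\sigma^\gamma t^2$ and $\|\nabla A\|\le C\sigma^\gamma t$. Take the level with $t/8\le2^{-j}<t/4$, and the centre $y$ of that level nearest to $x$. Then $A\,\chi(2^j(\cdot-y))$ is a combination of $d+1$ functions of the dictionary, with coefficients $O(\sigma^\gamma)$. It equals $A$ on $B(x,t/8)$ and vanishes outside $B(x,t)$. We call it a patch of radius $t$.

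Join points of $S$ at distance at most $\sigma$, and consider a connected component that meets the support of $q$. There are three cases.
\begin{itemize}
\item It is a single point, or two points more than $\sigma/8$ apart. Use a constant patch of radius $\sigma/8$ at each point.
\item It consists of two points at distance at most $\sigma/8$. The affine interpolant of $q$ has slope at most $Cs=C\sigma^\gamma\sigma$. Use a patch of radius $\sigma$.
\item It has at least three points. Then it contains a triple in $B(0,1/2)$ of diameter at most $2\sigma$. This triple is not bad, so it is the whole component. There is an affine interpolant of $q$ with slope at most $C(s+s^2/w)\le C\sigma^\gamma R$. Use a patch of radius $R$.
\end{itemize}
Each patch agrees with $q$ at its own points and vanishes at all other points of $S$. Their sum has the required properties.
\end{proof}

Condition on the positions. In a cell without bad triples, let $v$ be the coefficient vector in Lemma \ref{hide}, multiplied by $\log^3n$. The observed values of $G+\xi q$ are then a fixed linear image of $Z+\xi v$, where $Z$ is a standard Gaussian vector. The $(k+1)$-th derivative in $\xi$ of the density of $Z+\xi v$ has $L^1$ norm $C_k\|v\|^{k+1}$. Since $\mu_0$ and $\mu_1$ have the same first $k$ moments, Taylor's formula bounds the total variation distance between the two laws in this cell by $C\|v\|^{k+1}$.

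There are $O(n)$ conditionally independent cells, and $\#S$ has bounded moments. The total variation distance between the two mixtures is therefore at most
$$Cn\big(\sigma^{3d-1}+(\sigma^\gamma\log^3n)^{k+1}\big).$$
The first term tends to zero by the choice of $\sigma$, and the second does so if $k$ is large enough in terms of $\gamma$. The two priors give probability $1-o(1)$ to $\mathsf H_0$ and $\mathsf H_1$ respectively, so the theorem follows. \qed

\begin{thebibliography}{99}\small
\bibitem{abl} E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51 (2023).
\bibitem{akc} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman. Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13 (2019).
\bibitem{bhhs} C. Berenfeld, J. Harvey, M. Hoffmann and K. Shankar. Estimating the reach of a manifold via its convexity defect function. \emph{Discrete Comput. Geom.} 67 (2022).
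\bibitem{bmr} P. Berman, M. Murzabulatov and S. Raskhodnikova. Testing convexity of figures under the uniform distribution. \emph{Random Structures Algorithms} 54 (2019).
\bibitem{blw} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3 (2019).
\bibitem{cfm} A. Cholaquidis, R. Fraiman and L. Moreno. Universally consistent estimation of the reach. arXiv:2110.12208.
\bibitem{cot} R. Cotsakis. Computable bounds for the reach and $r$-convexity of subsets of $\R^d$. arXiv:2212.01013.
\bibitem{cfp} A. Cuevas, R. Fraiman and B. Pateiro-L\'opez. On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. Appl. Probab.} 44 (2012).
\bibitem{dev} L. Devroye. On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete} 62 (1983).
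\bibitem{don} D. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16 (1988).
\bibitem{fed} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959).
\bibitem{fmn} C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29 (2016).
\bibitem{gen} C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40 (2012).
\bibitem{hir} M. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{jn} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} 30 (2002).
\bibitem{kz} A. Kim and H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. \emph{Electron. J. Stat.} 9 (2015).
\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999).
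\bibitem{lw} A. Lieutier and M. Wintraecken. Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. arXiv:2412.04906.
\bibitem{nsw} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39 (2008).
\bibitem{stein} E. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{vu} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{Adv. Neural Inf. Process. Syst.} 26 (2013).
\end{thebibliography}

\end{document}
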